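# Slow Periodic Modulation of the Frequency Ratio Generically Makes Two Coupled Oscillators Topologically Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two coupled oscillators, described by a flow on a torus, whose parameters vary periodically at a small rate $\delta$. With its parameters frozen such a pair cannot be chaotic, and neither can the usual slowly varying equation for its phase difference. We prove that, for an open and dense set of smooth systems whose frozen frequency ratio is not constant, the modulated pair has positive topological entropy for every sufficiently small $\delta$. We also find the exact adiabatic limit when one parameter rises and falls once per cycle, acts monotonically, and turns at nondegenerate lockings with different ratios. The set of mean frequency pairs then converges to an explicit convex body with interior, a sum of one segment for each Arnold tongue crossed. For weakly coupled limit cycles we give sufficient conditions in terms of the interaction functions. We do not show that the chaos is attracting.

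## 1 Introduction

Phase reduction replaces a pair of weakly coupled oscillators by one equation for their phase difference [1]. In the nervous system the parameters of such a pair drift, for example under the action of neuromodulators. Building on [2], Park and Ermentrout [3] derived a phase equation $d\phi/d\tau=G(\phi,\tau)$ for this situation, with the rate of modulation tied to the strength of coupling. Under periodic modulation this equation has a single rotation number and zero entropy.

Scalar equations of this type have also been studied for very slow modulation. They show canards and bands of phase slips [4,5], and the modulation tends to stabilize them [6]. These results suggest that a slowly modulated pair has well-defined mean frequencies, found by averaging those of the frozen systems.

In this paper we show that this picture is generically wrong for the pair itself, when the coupling is fixed and the modulation rate $\delta$ tends to zero. For an open and dense set of systems whose frozen frequency ratio varies, the entropy per cycle is at least $m\log(1/\delta)-C$ for all small $\delta$, with $m$ as large as we like (Theorem 2).

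For a monotone parameter that turns at two nondegenerate lockings with different ratios, we find what replaces the averaged frequencies (Theorem 1). It is a planar convex body $\mathcal Z$, computed from the frozen locked states. Every sequence of points of $\mathcal Z$ is approximately followed, cycle by cycle, by some solution. About $\operatorname{area}(\mathcal Z)/\delta^2$ different pairs of spike counts occur among the solutions that have the period of the modulation.

The mechanism is that stable and unstable locked states generally have different frequencies. A slow passage through an Arnold tongue therefore shears the torus by an amount of order $1/\delta$, in a direction set by the locking ratio.

Chaos on the torus is known from maps that model three oscillators [7], and it follows whenever the rotation set has interior [8]. Explicit compositions of shears produce large rotation sets [9] and can spread a fundamental domain over a centrally symmetric polygon [10]. Here, however, any two tongues are typically separated by infinitely many others. We have no approximation of the flow map across them, and they might undo the shear. Lemma 2 shows that they cannot. Its idea comes from annular projections of curves [11], which Hensel and Le Roux [12] developed for torus homeomorphisms, but our proof is elementary.

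We first derive a general criterion for chaining locked intervals together. Next we apply it to a parameter that rises and falls, and to general periodic modulation. We then treat weakly coupled limit cycles and close with a discussion.

## 2 Methods

### 2.1 Two Oscillators With a Slowly Varying Parameter

We measure phases in cycles, put $\mathbb T=\mathbb R/\mathbb Z$, and consider
$$
\frac{d\theta}{dt}=V^\delta(\theta,\tau),\qquad \tau=\delta t,\qquad \theta=(\theta_1,\theta_2)\in\mathbb R^2. \tag{1}
$$
We assume that $V^\delta\to V$ uniformly as $\delta\to0$ and that $V_1>0$. These fields and their first $\theta$-derivatives are continuous on $\mathbb T^2\times\mathbb T$. The dependence on $\delta$ allows for corrections that arise in Section 3.3.

For an interval $J$ of slow time, let $\Phi_J$ be the solution map across $J$. It is a homeomorphism of the plane that commutes with integer translations. We call
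$$D_J(x)=\delta\,(\Phi_Jx-x)$$
the *advance* across $J$. Over one period, the advance is the pair of mean frequencies.

Let $h_\delta$ be the topological entropy of $\Phi_{[0,1]}$ on $\mathbb T^2$. The *rotation set* $R_\delta$ consists of all limits of $D_{[0,i_k]}(x_k)/i_k$ with $x_k\in\mathbb R^2$ and integers $i_k\to\infty$. It is compact and convex [13]. By a theorem of Franks [14], if $e\in\mathbb Z^2$ and $\delta e\in\operatorname{int}R_\delta$, then $\Phi_{[0,1]}x=x+e$ for some $x$.

**Frozen flows.** We use standard facts about circle maps [15]. The frozen flow $\dot\theta=V(\theta,\tau)$ has a return map $P_\tau$ from $\theta_1=0$ to $\theta_1=1$. Its rotation number $\rho(\tau)$, the *ratio*, is continuous in $\tau$ and $V$. Every invariant probability measure $\pi$ satisfies
$$\int V\,d\pi=(1,\rho)\int V_1\,d\pi .$$
The values of $\int V_1\,d\pi$ form a compact interval, whose length $\sigma(\tau)$ we call the *shear*. It is upper semicontinuous in $(\tau,V)$, since limits of invariant measures are invariant. If $\rho(\tau)$ is irrational, the invariant measure is unique. Then $\sigma(\tau)=0$, and we write $\nu(\tau)=\int V_1\,d\pi$.

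For $r=p/n$ in lowest terms, $n>0$, put
$$\psi_r(\theta)=\theta_2-r\theta_1,\qquad g_\tau(x)=P_\tau^n(x)-x-p .$$
The function $g_\tau$ has zeros exactly when $\rho(\tau)=r$. They correspond to periodic orbits, the *locked states*, which carry all invariant measures. The *frequency* of a locked state is the time average of $V_1$ along it. The state is hyperbolic if its zeros are simple.

The flow is *strictly locked* if $g_\tau$ takes both signs. It is *nondegenerate* if its ratio is rational, all its locked states are hyperbolic, and their frequencies are not all equal.

**Samples.** Along a solution of (1), record $x_i=\psi_r(\theta)$ at the slow times $\tau_i$ when $\theta_1\in n\mathbb Z$. By Gronwall's inequality these *samples* satisfy
$$
x_{i+1}=x_i+g_{\tau_i}(x_i)+o(1),\qquad \tau_{i+1}-\tau_i=O(\delta), \tag{2}
$$
uniformly as $\delta\to0$.

Since $x+g_\tau(x)$ is increasing, we obtain a *barrier rule*. If $g_\tau(y)>0$ throughout a compact time interval, then for small $\delta$, $x_i\ge y$ implies $x_{i+1}>y$ during that interval. If $g_\tau(y)<0$, then $x_i\le y$ implies $x_{i+1}<y$.

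A compact, strictly locked interval $J$ is covered by finitely many intervals with barriers of both kinds, and the barriers repeat with period 1. Hence there is a constant $E$ such that, for small $\delta$,
$$
|\psi_r(\Phi_Jx-x)|\le E\quad\text{for all }x. \tag{3}
$$

### 2.2 Averaging

We use averaging with invariant measures, as in [16].

**Lemma 1.** *Let $\theta^k$ be solutions of (1) with $\delta_k\to0$, and let $L$ be a compact interval. There are a subsequence and probability measures $\pi_\tau$ such that the advance across each interval $J\subset L$ tends to $\int_J\int V\,d\pi_\tau\,d\tau$. For almost every $\tau$, the measure $\pi_\tau$ is invariant for the frozen flow and is carried by the limit points of $\theta^k(\tau/\delta_k)$ in $\mathbb T^2$.*

*Proof.* Push Lebesgue measure forward by $\tau\mapsto(\theta^k(\tau/\delta_k),\tau)$ and take a weak limit $d\pi_\tau\,d\tau$. All these measures have the same $\tau$-marginal. So the convergence also holds against $1_A(\tau)f(\theta,\tau)$, for $A$ measurable and $f$ continuous. This gives the limit of the advances.

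For smooth $f$ on $\mathbb T^2$, we have $\int_J\nabla f\cdot V^{\delta_k}\,d\tau=O(\delta_k)$ along $\theta^k$. Thus $\int\nabla f\cdot V\,d\pi_\tau=0$ for almost every $\tau$. A countable $C^1$-dense family of $f$ gives invariance.

Finally, fix an open set $O$ from a countable base and an integer $k_0$. Let $A$ be the set of times at which $\theta^k\notin O$ for all $k\ge k_0$. Testing with functions supported in $O$ gives $\pi_\tau(O)=0$ almost everywhere on $A$. This proves the last claim. ∎

Write $\operatorname{osc}$ for maximum minus minimum. Applying Lemma 1 to two sequences gives, for each linear functional $\lambda$,
$$
\limsup_{\delta\to0}\ \operatorname{osc}\lambda(D_J)\le\int_J|\lambda(1,\rho)|\,\sigma\,d\tau. \tag{4}
$$

### 2.3 Long Thin Paths

The *length* of a path $\alpha$ in the plane will mean $\ell(\alpha)=\operatorname{osc}_\alpha\theta_1$. Its *$r$-width* is $\operatorname{osc}_\alpha\psi_r$. A *gauge* for a rational $r$ is a linear functional $\lambda$ with rational coefficients and $\lambda(1,r)=1$. Examples are $\theta_1$, and $\psi_s/(r-s)$ for rational $s\ne r$.

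We need one topological fact, the *crossing property*. Suppose $\alpha$ and $\gamma$ lie in a strip $c\le\psi_r\le c+b$, that $\gamma$ touches both edges, and that $\theta_1(\gamma)\subset\theta_1(\alpha)$. Then the two paths meet, because they join the two pairs of opposite sides of a parallelogram.

The next lemma says that a long thin path of slope $r$ can be shortened only by shear at that same ratio.

**Lemma 2.** *Let $\lambda$ be a gauge for $r$, let $b>0$, and let $L$ be a compact interval with $\int_{L\cap\{\rho=r\}}\sigma\,d\tau<\mu$. For all small $\delta$, every path $\alpha$ of $r$-width at most $b$ satisfies*
$$\ell(\alpha)\le\operatorname{osc}_{\Phi_L\alpha}\lambda+\mu/\delta .$$
*The same holds with $\Phi_L^{-1}$ in place of $\Phi_L$.*

*Proof.* Fix a strip $S=\{c\le\psi_r\le c+b\}$. Let $\Psi$ be a homeomorphism that commutes with integer translations, and let $\kappa$ be a gauge for $r$. Say that $(\Psi,\kappa)$ has *defect* $d$ if
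$$\ell(\alpha)\le\operatorname{osc}_{\Psi\alpha}\kappa+d\quad\text{for every path }\alpha\subset S .$$
The pair $(\mathrm{id},\theta_1)$ has defect 0. We use two operations.

*Changing the map.* If $(\Psi,\kappa)$ has defect $d$, then $(\Phi_J^{\pm1}\Psi,\kappa)$ has defect $d+\delta^{-1}\operatorname{osc}\kappa(D_J)$, by the triangle inequality.

*Changing the gauge.* Suppose $(\Psi,\kappa)$ has defect $d$, and let $\kappa'$ be another gauge. Choose $e\in\mathbb Z^2$ with $\kappa'(e)=0$ and $\psi_r(e)>b$. We claim that $(\Psi,\kappa')$ has defect $d+|\kappa(e)|+2n$.

Take $z$ on the lower edge of $S$. The preimage under $\Psi$ of the segment from $\Psi z$ to $\Psi z+e$ runs from $z$ to $z+e$. It therefore contains a path $\gamma\subset S$ joining the two edges. On $\Psi\gamma$ the function $\kappa'$ is constant and $\kappa$ varies by at most $|\kappa(e)|$. Hence $\ell(\gamma)\le d+|\kappa(e)|$.

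Let $\alpha\subset S$ have $\ell(\alpha)>\ell(\gamma)+2n$; for shorter paths the claim is trivial. By the crossing property, $\alpha$ meets every translate $\gamma+j(n,p)$ whose $\theta_1$-range lies in that of $\alpha$. The extreme such integers satisfy $n(j_+-j_-)\ge\ell(\alpha)-\ell(\gamma)-2n$. On the $j$th translate, $\kappa'\circ\Psi$ equals a fixed constant plus $jn$. Thus $\operatorname{osc}_{\Psi\alpha}\kappa'\ge n(j_+-j_-)$, which proves the claim. The added cost is independent of $\Psi$, $c$ and $\delta$.

*Choosing the gauges.* By dominated convergence there are $\eta>0$ and $\zeta\in(0,1)$ with
$$
\int_{L\cap\{|\rho-r|\le2\eta\}}\sigma\,d\tau+\zeta\int_L\sigma\,d\tau<\mu. \tag{5}
$$
Divide $L$ into finitely many intervals $L_i$ on which $\rho$ varies by less than $\zeta\eta$. If $L_i$ meets $\{|\rho-r|\le\eta\}$, put $\kappa_i=\theta_1$. Otherwise choose a rational $s$ with $|s-r|>\eta$ and $|\rho-s|<\zeta\eta$ on $L_i$, and put $\kappa_i=\psi_s/(r-s)$. In that case $|\kappa_i(1,\rho)|\le\zeta$ on $L_i$.

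Pass through the $L_i$ in order, each time changing the gauge to $\kappa_i$ and then applying $\Phi_{L_i}$. Finish by changing the gauge to $\lambda$. The total defect is
$$\delta^{-1}\sum_i\operatorname{osc}\kappa_i(D_{L_i})+O(1).$$
By (4) and (5) this is below $\mu/\delta$ for small $\delta$. For the inverse, use the opposite order. ∎

### 2.4 Chaining Locked Intervals

Let $J_1<\dots<J_m<J_1+1$ be disjoint compact intervals, with $m\ge2$, and put $J_{j+m}=J_j+1$. Suppose that the frozen flow is strictly locked with ratio $r_j$ on $J_j$, and that $r_j\ne r_{j+1}$ for all $j$. Let $L_j$ be the gap between $J_j$ and $J_{j+1}$. Let $a_j$ be the first component of $D_{J_j}$, and let the interval $K_j^\delta$ be its range.

**Proposition 3.** *Suppose that, for some $\mu>0$ and all $j$,*
$$
\int_{L_j\cap\{\rho=r_j\text{ or }r_{j+1}\}}\sigma\,d\tau<\mu,\qquad \liminf_{\delta\to0}|K_j^\delta|>7\mu. \tag{6}
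$$
*Then there is a constant $C$ such that, for all small $\delta$:*

1. *For any targets $t_j\in K_j^\delta$, $j\ge1$, some solution has $\theta_1$-advance across $J_j$ within $5\mu$ of $t_j$ for every $j$.*
2. *$h_\delta\ge m\log(1/\delta)-C$.*

*Proof.* We use nested subpaths, as for topological horseshoes [17]. Let $E$ satisfy (3) on every $J_j$, and put $b=2E+2+\max|r_j|$. Call a path at the start of $J_j$ a *crossing* if its $r_j$-width is exactly $b$ and its length is at most $\mu/\delta$. Let $\gamma$ be a crossing, and write $K_j^\delta=[a^-,a^+]$.

*Step 1: $a_j(\gamma)$ contains $[a^-+2\mu,\ a^+-2\mu]$.* Choose $x^\pm$ with $a_j(x^\pm)=a^\pm$. After an integer translation, their images under $\Phi_{J_j}$ differ by at most 1 in each coordinate. Pull back the segment joining these images. Let $\beta$ be the part of the resulting path from $x^+$ up to the first point where $a_j=a^+-2\mu$.

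By (3), $\beta$ has $r_j$-width at most $b-1$. Since $x_1=(\Phi_{J_j}x)_1-a_j(x)/\delta$, its length is at least $2\mu/\delta-1$. For small $\delta$, some integer translate of $\beta$ therefore lies in the strip of $\gamma$ and covers its $\theta_1$-range. This translate meets $\gamma$. As $a_j$ is periodic, $a_j\ge a^+-2\mu$ somewhere on $\gamma$. In the same way $a_j\le a^-+2\mu$ somewhere on $\gamma$.

*Step 2: stretching.* Inside $[a^-+2\mu,\ a^+-2\mu]$ choose an interval of length $3\mu$ whose points are all within $5\mu$ of $t_j$. Take a subpath of $\gamma$ that $a_j$ maps exactly onto this interval, and let $\alpha$ be its image under $\Phi_{J_j}$. Then $\alpha$ has $r_j$-width at most $b+2E$, and $\ell(\alpha)\ge3\mu/\delta-\ell(\gamma)\ge2\mu/\delta$.

*Step 3: new crossings.* Apply Lemma 2 on $L_j$, with ratio $r_j$ and gauge $\psi_{r_{j+1}}/(r_j-r_{j+1})$. It shows that $\Phi_{L_j}\alpha$ has $r_{j+1}$-width at least $|r_j-r_{j+1}|\mu/\delta$. So this path contains $N=\lfloor c/\delta\rfloor$ subpaths of $r_{j+1}$-width exactly $b$, lying in strips at mutual distance at least 1 in the maximum norm. Here $c>0$ is independent of $j$ and $\delta$.

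Let $\gamma'$ be one of these subpaths. The first inequality in (6) still holds with some $\mu'<\mu$. Apply Lemma 2 backward, with ratio $r_{j+1}$ and gauge $\psi_{r_j}/(r_{j+1}-r_j)$. Since $\Phi_{L_j}^{-1}\gamma'\subset\alpha$,
$$\ell(\gamma')\le\frac{b+2E}{|r_j-r_{j+1}|}+\frac{\mu'}{\delta}\le\frac\mu\delta .$$
Thus all $N$ subpaths are crossings at the start of $J_{j+1}$.

*Step 4: iteration.* Start with a vertical segment of height $b$, which is a crossing. Repeating Steps 1–3 gives nested compact subsegments. A point in their intersection proves the first claim.

Now keep all $N$ choices at each step. After $i$ steps we have $N^i$ solutions, and any two of them are at some time at distance at least 1 in the plane. A fixed fraction of them start within $1/4$ of one another. Any two of these are at some time exactly $1/3$ apart, in the plane and hence on the torus. By uniform continuity, they are separated within $i/m+2$ iterates of the period map by a distance that does not depend on $i$. Hence $h_\delta\ge m\log N$. ∎

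## 3 Results

### 3.1 A Parameter That Rises and Falls

Let $V(\theta,\tau)=v(\theta,q(\tau))$, with $v$ of class $C^1$ and $v_1>0$. The parameter $q$ is continuous. In each period it increases strictly from $q^-$ to $q^+$ and then decreases strictly, as a sinusoid does. We assume:

- **(M)** $\partial_q(v_2/v_1)>0$.
- **(N)** The frozen flows at $q^-$ and $q^+$ are nondegenerate and have different ratios.

By (M), $g_\tau$ is strictly increasing in $q$ and $\rho$ is nondecreasing in $q$. A *locking interval* $I$ is a maximal interval of positive length on which $\rho$ has a rational value $r_I$. Two of these in each period, the *turning intervals*, contain the extrema of $q$.

We start each cycle at the left end of the turning interval for $q^-$. Let $U$ be the part of a cycle outside all locking intervals. The ratio is irrational at all but countably many times in $U$.

For $\tau\in I$ and $y\in\mathbb R$, find the first zero of $g_\tau$ at or to the right of $y$ if $q$ is rising, and at or to the left of $y$ if $q$ is falling. Let $\nu(\tau,y)$ be the frequency of that locked state. If $I$ is not a turning interval, define
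$$
K_I=\Big\{\int_I\nu(\tau,y)\,d\tau:\ y\in\mathbb R\Big\}. \tag{7}
$$
For a turning interval, let $A(y)$ and $B(y)$ be the integrals of $\nu(\tau,y)$ over its parts before and after the turn, and define
$$
K_I=\{A(y)+B(s)\}\ \cup\ \{A(u)+B(y)\}. \tag{8}
$$
Here $u$ and $s$ range over adjacent unstable and stable zeros at the turning time, and $y$ ranges over the closed interval between them.

To see what (7) means, suppose that inside $I=[\tau_1,\tau_2]$ there are just two locked states, one unstable and one stable, with frequencies $\nu_u$ and $\nu_s$. Then
$$K_I=\Big\{\int_{\tau_1}^c\nu_u\,d\tau+\int_c^{\tau_2}\nu_s\,d\tau:\ c\in I\Big\}.$$
A solution follows the unstable state until an arbitrary time and then falls to the stable one.

**Lemma 4.** *Assume (M) and (N). The range of the first component of $D_I$ converges to $K_I$ in the Hausdorff distance. The set $K_I$ is a compact interval. It has positive length if $I$ is a turning interval, or is any other locking interval that contains a nondegenerate frozen flow.*

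The proof is in the Appendix. Summing over the locking intervals of one cycle, we define
$$
\boxed{\ \mathcal Z=\int_U\nu(\tau)\,(1,\rho(\tau))\,d\tau+\sum_IK_I\,(1,r_I).\ } \tag{9}
$$
This is a Minkowski sum of segments. It converges because $K_I\subset[0,\,|I|\max V_1]$. The set $\mathcal Z$ is compact and convex. It has interior, because the two turning intervals contribute nontrivial segments of different slopes.

**Theorem 1.** *Assume (M) and (N).*

*(a) Let $\eta>0$. For all small $\delta$, the advance of every solution over every cycle is within $\eta$ of $\mathcal Z$. Moreover, for any sequence $z_0,z_1,\ldots\in\mathcal Z$, some solution has advance within $\eta$ of $z_i$ over cycle $i$, for all $i$.*

*(b) $R_\delta\to\mathcal Z$ in the Hausdorff distance as $\delta\to0$.*

*(c) The number of $e\in\mathbb Z^2$ for which some solution satisfies $\theta(t+1/\delta)=\theta(t)+e$ is $(\operatorname{area}\mathcal Z+o(1))\,\delta^{-2}$.*

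*(d) If at least $m\ge2$ of the intervals $K_I$ have positive length, then $h_\delta\ge m\log(1/\delta)-C_m$ for all small $\delta$. This always applies with $m=2$.*

*Proof.* Choose a finite family $\mathcal F$ of $m$ locking intervals with $|K_I|>0$, including both turning intervals.

By Lemmas 1 and 4, any sequence of solutions with $\delta\to0$ has a subsequence along which the $\theta_1$-advance across each $I$ tends to some $k_I\in K_I$. Along it, the advance over the cycle tends to
$$
\int_U\nu\,(1,\rho)\,d\tau+\sum_Ik_I(1,r_I). \tag{10}
$$
Consequently, uniformly over all solutions, the advance over a cycle is within $o(1)$ of a point (10) whose coefficients $k_I$, $I\in\mathcal F$, are within $o(1)$ of that solution's own $\theta_1$-advances. This proves the first assertion of (a).

Take $\mu>0$ with $8\mu<|K_I|$ for all $I\in\mathcal F$, and take $M>\max V_1$. In the interior of each $I\in\mathcal F$ choose a compact interval $J$ with $M|I\setminus J|<\mu/4$. By (M) and (N), these intervals are strictly locked.

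Between consecutive members of $\mathcal F$ the ratio is monotone. So their ratios differ, and the gap visits those two ratios only in the trimmed ends. Since $\sigma\le M$, the first inequality in (6) holds. By Lemma 4, the range of the $\theta_1$-advance across $J$ is within $\mu/2$ of $K_I$ for small $\delta$. This gives the second inequality. Proposition 3 now proves (d).

Write each $z_i$ in the form (10), with coefficients $k_{I,i}$. Proposition 3 gives a solution whose $\theta_1$-advance across $I+i$ is within $6\mu$ of $k_{I,i}$, for all $I\in\mathcal F$ and $i\ge0$. Its advance over cycle $i$ differs from $z_i$ by at most
$$\max|(1,\rho)|\,\Big(6m\mu+\sum_{I\notin\mathcal F}|K_I|\Big)+o(1).$$
Choosing first $\mathcal F$, then $\mu$, and then $\delta$ makes this less than $\eta$. This completes (a).

Part (b) follows from (a), using constant sequences and the convexity of $\mathcal Z$.

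Every vector counted in (c) has $\delta e\in R_\delta$. Conversely, by (b) and convexity, any compact subset of $\operatorname{int}\mathcal Z$ lies in $\operatorname{int}R_\delta$ for small $\delta$. Franks' theorem realizes every point of $\delta\mathbb Z^2$ in that subset. Counting lattice points proves (c). ∎

**Condition (N) is generic.** Peixoto's theorem [18] implies that, among $C^k$ fields on $\mathbb T^2$ with positive first component, those with rational ratio and only hyperbolic locked states are open and dense. A small change of speed near one locked state then makes the frequencies unequal. So (N) holds on an open and dense set of the $C^k$ families that satisfy (M) and have nonconstant ratio.

The same perturbation works at any prescribed rational in the range of $\rho$. We first make one of its locked states hyperbolic, so that the ratio persists. Hence, for a residual set of these families, $\mathcal Z$ has a pair of edges of every rational slope in the range of $\rho$, and $h_\delta/\log(1/\delta)\to\infty$.

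### 3.2 General Periodic Modulation

Monotonicity is not needed for chaos. Fix $1\le k<\infty$. Let $\mathcal N$ be the open set of fields $V\in C^k(\mathbb T^2\times\mathbb T,\mathbb R^2)$ with $V_1>0$ for which $\rho(\tau)$ is not constant.

**Theorem 2.** *For every $m\ge2$ there is an open and dense subset of $\mathcal N$ such that, for each $V$ in it, there is a constant $C$ with*
$$h_\delta\ge m\log(1/\delta)-C\qquad\text{for all sufficiently small }\delta .$$
*In particular, $h_\delta/\log(1/\delta)\to\infty$ for a residual set of $V\in\mathcal N$.*

*Proof.* Consider the fields for which there are disjoint compact intervals $J_1,\dots,J_m$ in $\mathbb T$, distinct rationals $r_j$, and $\mu>0$, with two properties:

- On $J_j$ there are two continuous branches of hyperbolic locked states of ratio $r_j$, whose frequencies satisfy $\big|\int_{J_j}(\nu'-\nu'')\,d\tau\big|>7\mu$.
- The integral of $\sigma$ over $\{\rho\in\{r_1,\dots,r_m\}\}\setminus\bigcup J_j$ is less than $\mu$.

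By (2), a thin tube around a stable branch traps the samples forward in time, for small $\delta$. A thin tube around an unstable branch traps them backward. So each branch is followed by solutions as $\delta\to0$, and Lemma 1 gives $\liminf|K_j^\delta|>7\mu$. Proposition 3 then gives the entropy bound.

The first property is open, by persistence of hyperbolic orbits. The second is open by Fatou's lemma, because $1_{\{\rho\in\{r_1,\dots,r_m\}\}}\sigma$ is locally bounded and upper semicontinuous in $V$.

It remains to prove density. We may assume that $V$ is $C^\infty$. Write
$$V=(1,W)/T,\qquad \mathcal L=\partial_{\theta_1}+W\partial_{\theta_2}.$$
The frozen orbits and $\rho$ depend only on $W$. Choose a Diophantine number $\xi$ in the interior of the range of $\rho$.

*Step 1: make $\{\rho=\xi\}$ finite.* Rotation numbers increase strictly at irrational values [15]. So for each $\tau$ there is a unique constant $\Lambda(\tau)$ such that $W(\cdot,\tau)+\Lambda(\tau)$ has ratio $\xi$. By comparison,
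$$|\Lambda(\tau)-\Lambda(\tau')|\le\max_\theta|W(\theta,\tau)-W(\theta,\tau')| .$$
Thus $\Lambda$ is Lipschitz, and almost all of its level sets are finite. After adding an arbitrarily small constant to $W$, the set $\{\rho=\xi\}$ is finite and nonempty.

*Step 2: remove the shear near these times.* The Herman–Yoccoz theorem [19] states that a $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$ conjugate to a rotation. So at a time $\tau_0$ with ratio $\xi$, the operator $\mathcal L$ is smoothly conjugate to $\partial_{\theta_1}+\xi\partial_{\theta_2}$. By Fourier series, every smooth function on $\mathbb T^2$ is then a constant plus $\mathcal Lf$, with $f$ smooth.

Solving order by order, we find $c(\tau)$ and $f(\theta,\tau)$, polynomial in $\tau-\tau_0$, such that $T-c-\mathcal Lf=O((\tau-\tau_0)^{k+1})$. Cut this remainder off at distance $s$ from $\tau_0$ and subtract it from $T$. The change is $O(s)$ in $C^k$.

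We may therefore assume that
$$
T=c(\tau)+\mathcal Lf \tag{11}
$$
on an open set $O$ of times that contains $\{\rho=\xi\}$. There the time elapsed along a frozen orbit is $c\,\Delta\theta_1+\Delta f$. Every frequency equals $1/c$, so $\sigma=0$ on $O$.

*Step 3: insert shear in $m$ windows.* There is an $\eta>0$ with $|\rho-\xi|\ge\eta$ outside $O$. Choose $m$ times in $O$ whose ratios are distinct and within $\eta/2$ of $\xi$. By Peixoto's theorem we can perturb $W$ near these times, inside $O$, so that at each of them there are hyperbolic stable and unstable locked states. We change $T$ as well so that (11) remains true. The new ratios $r_j$ are distinct and within $\eta$ of $\xi$, so $\sigma=0$ whenever $\rho=r_j$.

Continue a stable and an unstable state over a short interval $J_j$. Add to $T$ a small nonnegative bump, supported in $J_j$, that meets the stable branch and avoids the unstable one. This lowers the integrated frequency of the stable branch only. It changes neither $\rho$ nor the shear outside the $J_j$. Both properties now hold for small $\mu$. ∎

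### 3.3 Weakly Coupled Limit Cycles

We return to the model of [3], allowing different oscillators and independent small parameters:
$$
\dot X^a=F_a(X^a,q(\delta t))+\epsilon G_a(X^b,X^a),\qquad
\dot X^b=F_b(X^b,q(\delta t))+\epsilon G_b(X^a,X^b). \tag{12}
$$
All functions are smooth, and $q$ rises and falls as in Section 3.1. The uncoupled oscillators have smooth families of exponentially stable limit cycles $U_{a,b}(\theta,q)$, with frequencies $\omega_{a,b}(q)$. Their phase response curves $Z_{a,b}$ are normalized by $Z\cdot\partial_\theta U=1$.

Compact normally hyperbolic invariant manifolds persist, with any fixed finite smoothness, under small smooth perturbations [20]. So for small $\epsilon$ and $\delta$, system (12) has an attracting invariant torus with coordinates $(\theta_1,\theta_2,\tau)$. The flow on it has the form (1), with $V^\delta=v(\theta,q(\tau))+O(\delta)$. In asymptotic phase coordinates,
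$$
v=(\omega_a+\epsilon Z_a\cdot G_a,\ \ \omega_b+\epsilon Z_b\cdot G_b)+O(\epsilon^2)\quad\text{in }C^1. \tag{13}
$$
At a value of $q$ where $\omega_b/\omega_a=r=p/n$, the interaction functions are
$$
\begin{aligned}
H_a(x)&=\frac1n\int_0^nZ_a(s)\cdot G_a\big(U_b(x+rs),U_a(s)\big)\,ds,\\
H_b(x)&=\frac1n\int_0^nZ_b(x+rs)\cdot G_b\big(U_a(s),U_b(x+rs)\big)\,ds .
\end{aligned}
$$

**Corollary.** *Suppose that $\omega_b/\omega_a$ has positive derivative on $[q^-,q^+]$ and is rational at both ends. Suppose that, at each end, $H_b-rH_a$ has zeros, that all of them are simple, and that $H_a$ is not constant on them. Then for each sufficiently small fixed $\epsilon>0$, the conclusions of Theorem 1 hold on the invariant torus of (12) as $\delta\to0$.*

*Proof.* Condition (M) follows from (13). At each end, integrating $d\theta_2/d\theta_1=v_2/v_1$ gives
$$g=\frac{\epsilon n}{\omega_a}(H_b-rH_a)+O(\epsilon^2)\quad\text{in }C^1 .$$
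So the locked states are hyperbolic and continue the zeros $x$ of $H_b-rH_a$. Integrating $dt/d\theta_1=1/v_1$ shows that their frequencies are $\omega_a+\epsilon H_a(x)+O(\epsilon^2)$. These are not all equal, so (N) holds. ∎

The same computation applies to the phase model
$$
\begin{aligned}
\dot\theta_1&=1+\epsilon\,[\cos2\pi(\theta_2-\theta_1)+\cos2\pi(\theta_2-2\theta_1)],\\
\dot\theta_2&=\tfrac32+\tfrac12\cos2\pi\delta t-\epsilon\,[\sin2\pi(\theta_2-\theta_1)+\sin2\pi(\theta_2-2\theta_1)] .
\end{aligned}
$$
At both $r=1$ and $r=2$ we have $H_a=\cos2\pi x$ and $H_b=-\sin2\pi x$. The zeros of $H_b-rH_a$ are simple, and $H_a=\pm(1+r^2)^{-1/2}$ on them. Thus Theorem 1 holds for every small $\epsilon>0$.

#### Heterogeneities

For two slightly detuned $\lambda$–$\omega$ oscillators, Park and Ermentrout obtain
$$\frac{d\phi}{d\tau}=d+2(\kappa q(\tau)-1)\sin\phi .$$
In their example the right side has simple zeros at some times and none at others. So for small $\epsilon$ the frozen ratio of the full pair is not constant, and its field belongs to $\mathcal N$.

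This particular pair commutes with a common rotation of both oscillators. Its period map is therefore an extension of a circle homeomorphism by rotations, and has zero entropy. This shows that genericity cannot be dropped from Theorem 2. The theorem shows in turn that arbitrarily small perturbations of the field on the torus are topologically chaotic for all sufficiently slow modulation.

## 4 Discussion

The scalar phase equation describes one resonance, and so keeps shear in only one direction. The chaos found here needs shear in two directions. There is no conflict with [3], where $\delta$ and $\epsilon$ tend to zero together. We hold the coupling fixed, and we do not estimate how small $\delta$ must be. For nearly identical oscillators every resonance but one has high order, so we expect the threshold to be extremely small. A sweep between two low-order ratios should be the easiest place to see the effect.

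Mutual coupling is essential. If $V_1$ does not depend on $\theta_2$, then $\sigma\equiv0$, and by Lemma 1 the rotation set shrinks to the averaged frequency pair. This covers the one-way forcing considered in [6].

Our results concern the set of all solutions. The orbits that we construct may spend long times near unstable locked states, and we do not determine what happens for Lebesgue-typical initial data. We also leave open whether (9) remains the limit when the parameter turns at an irrational ratio. In that case Lemma 2 does not prevent the two passages through each tongue from cancelling.

## 5 Conclusion

For two coupled oscillators whose frozen frequency ratio varies periodically, sufficiently slow modulation generically produces topological chaos, although no frozen system is chaotic. Under (M) and (N), the shears from all the tongues add without cancellation, and the possible mean frequencies converge to the convex body (9).

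## Appendix: Passage Through a Locking Interval

*Proof of Lemma 4.* The reflection $\theta_2\mapsto-\theta_2$ exchanges rising and falling intervals. So it suffices to treat rising intervals and the turning interval for $q^+$.

On a rising interval, each $y$ is a zero of $g_\tau$ at no more than one time. At all other times $\nu(\tau,\cdot)$ is locally constant at $y$. So the integrals in (7) and (8) are continuous in $y$, and $K_I$ is compact.

By the samples of an interval we mean those from the last one at or before its start to the last one at or before its end.

*Step 1: the smallest sample determines the advance.* Let $[\tau_1,\tau_2]$ be a rising locking interval, or the rising half of the turning interval. Take solutions with $\delta\to0$. After integer translation and passage to a subsequence, their smallest samples tend to some $y$, and the times of these samples tend to some $\tau_*$. We claim that the $\theta_1$-advance tends to $\int_{\tau_1}^{\tau_2}\nu(\tau,y)\,d\tau$.

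If $\tau_*<\tau_2$, the next sample is no smaller, so (2) gives $g_{\tau_*}(y)\ge0$. If $\tau_*>\tau_1$, the previous sample is no smaller, and monotonicity of $x+g_\tau(x)$ gives $g_{\tau_*}(y)\le0$. Hence $g_\tau(y)<0$ before $\tau_*$ and $g_\tau(y)>0$ after it.

Let $z(\tau)$ be the first zero of $g_\tau$ to the right of $y$. It decreases before $\tau_*$ and increases after it. We bound the last sample before a given time $\tau$.

- If $\tau_*<\tau<\tau'$, then $g$ is negative at $z(\tau')$ up to time $\tau$. By the barrier rule the sample is below $z(\tau')$.
- If $\tau'<\tau<\tau_*$, then $g$ is positive at $z(\tau')$ from just before time $\tau$ onward. The sample is again below $z(\tau')$, since otherwise later samples could not approach $y$.

Let $\tau'\to\tau$. For all but countably many $\tau$, the limit points of the sample lie in $[y,z(\tau)]$. The only zero of $g_\tau$ there is $z(\tau)$. By Lemma 1, $\pi_\tau$ is the invariant measure on that locked state for almost every $\tau$. This proves the claim.

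*Step 2: all values in (7) occur.* On a rising locking interval, start at $(0,x_0)$ at time $\tau_1$, and let $y_\delta(x_0)$ be the smallest sample. It depends continuously on $x_0$, except where a sample time passes through $\tau_2$.

Since $\rho>r_I$ just after $\tau_2$, we have $g_{\tau_2}\ge0$. By (2), adding that last sample lowers the minimum by at most $o(1)$. So the jumps of $y_\delta$ are uniformly $o(1)$. Also $y_\delta(x_0+1)=y_\delta(x_0)+1$. The range of $y_\delta$ is therefore $o(1)$-dense in $\mathbb R$. With Step 1, this proves convergence to (7).

*Step 3: the turning interval.* Pass to a subsequence along which the sample shared by the two halves tends to $x_*$. Take consecutive zeros $u<s<u'$ at the turning time, with $u$ unstable and $u\le x_*<u'$.

The points just left of $u$, and those in $(s,u')$, have $g_\tau<0$ throughout $I$. They cannot be crossed upward. We may thus assume that the smallest sample of the rising half tends to $y$ and the largest sample of the falling half tends to $y'$, where
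$$u\le y\le x_*\le y'\le\max(s,x_*).$$
By Step 1 and its reflection, the advance tends to $A(y)+B(y')$. Both $A$ and $B$ are constant on $[s,u']$, since this interval contains no zero except at the turning time.

If $x_*=u$, then $y=u$ and $y'\in[u,s]$. If $x_*>u$, then by (2) the later samples come arbitrarily close to $s$. In that case $y'\in[s,u')$ and $B(y')=B(s)$. In both cases the limit belongs to (8).

For the converse, start at $(0,x_0)$ at the turning time. A fixed $x_0\in(u,s)$ gives $(y,y')=(u,s)$. A fixed $x_0$ at which $g<0$ gives $y=y'=x_0$. Since $g_\tau\le0$ at both ends of $I$, the two extreme samples again depend on $x_0$ with jumps of size $o(1)$.

Moving $x_0$ across $s$ therefore realizes every $y\in[u,s]$ in the limit, with $B(y')=B(s)$. Moving it across $u$ realizes every $y'\in[u,s]$, with $A(y)=A(u)$. The intervals $[s,u']$ add no further values to (8). This proves convergence. In all cases $K_I$ is an interval, being a limit of intervals.

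*Step 4: positive length.* Consider a nondegenerate frozen flow in a rising interval, or the one at the turning time. Choose consecutive zeros $x<x'$ with different frequencies. The continuation $x(\tau)$ is continuous and strictly monotone while $q$ rises.

Choose $y_1<y_2$ close to $x$ in the range of this continuation. While $q$ rises, $\nu(\tau,y_1)$ and $\nu(\tau,y_2)$ can differ only when $x(\tau)\in[y_1,y_2)$. During that time interval, which has positive length, their difference is close to the nonzero difference between the frequencies of $x$ and $x'$. So the integral in (7), or the function $A$ in (8), is not constant. Hence $|K_I|>0$. ∎

## References

1. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.
2. W. Kurebayashi, S. Shirasaka and H. Nakao, Phase reduction method for strongly perturbed limit cycle oscillators, *Phys. Rev. Lett.* 111 (2013), 214101.
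3. Y. Park and B. Ermentrout, Weakly coupled oscillators in a slowly varying world, *J. Comput. Neurosci.* 40 (2016), 269–281.
4. J. Guckenheimer and Yu. Ilyashenko, The duck and the devil: canards on the staircase, *Mosc. Math. J.* 1 (2001), 27–47.
5. P. Gandhi, E. Knobloch and C. Beaume, Dynamics of phase slips in systems with time-periodic modulation, *Phys. Rev. E* 92 (2015), 062914.
6. J. Newman, M. Lucas and A. Stefanovska, Limitations of the asymptotic approach to dynamics, arXiv:1810.04071.
7. C. Baesens, J. Guckenheimer, S. Kim and R. S. MacKay, Three coupled oscillators: mode-locking, global bifurcations and toroidal chaos, *Physica D* 49 (1991), 387–475.
8. J. Llibre and R. S. MacKay, Rotation vectors and entropy for homeomorphisms of the torus isotopic to the identity, *Ergodic Theory Dynam. Systems* 11 (1991), 115–128.
9. T. Jäger, A. Koropecki and F. A. Tal, On the onset of diffusion in the kicked Harper model, arXiv:2003.00551.
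10. N. Einabadi, Torus diffeomorphisms with parabolic and non-proper actions on the fine curve graph and their generalized rotation sets, arXiv:2405.19123.
11. H. Masur and Y. Minsky, Geometry of the complex of curves II: hierarchical structure, *Geom. Funct. Anal.* 10 (2000), 902–974.
12. S. Hensel and F. Le Roux, Rotation sets and axes in the fine curve graph for torus homeomorphisms, arXiv:2509.26156.
13. M. Misiurewicz and K. Ziemian, Rotation sets for maps of tori, *J. London Math. Soc.* 40 (1989), 490–506.
14. J. Franks, Realizing rotation vectors for torus homeomorphisms, *Trans. Amer. Math. Soc.* 311 (1989), 107–115.
15. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995, Chapter 11.
16. Z. Artstein and A. Vigodner, Singularly perturbed ordinary differential equations with dynamic limits, *Proc. Roy. Soc. Edinburgh A* 126 (1996), 541–569.
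17. J. Kennedy and J. A. Yorke, Topological horseshoes, *Trans. Amer. Math. Soc.* 353 (2001), 2513–2530.
18. M. M. Peixoto, Structural stability on two-dimensional manifolds, *Topology* 1 (1962), 101–120.
19. J.-C. Yoccoz, Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne, *Ann. Sci. École Norm. Sup.* 17 (1984), 333–359.
20. N. Fenichel, Persistence and smoothness of invariant manifolds for flows, *Indiana Univ. Math. J.* 21 (1971), 193–226.
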